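\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\LARGE\textbf{Mixed Relative Degree Matrix Constraints: Factorial-Weighted Barriers and a Real-Valued Relative Degree for Analytic Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
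High-order matrix control barrier functions enforce a semidefinite state constraint by differentiating all of its entries the same number of times. This is inadequate when the entries have different relative degrees. This paper determines what relative degree means in that case. We define it through the input needed to hold the minimum eigenvalue within a shrinking margin against small disturbances, which recovers the usual integer for scalar constraints. Along any analytic motion of an analytic control-affine system with an analytic, well-posed constraint, we prove an exact formula for this exponent. The formula holds at all but countably many times, and at all times for an equilibrium. It optimizes over matrix inequalities on the minimum eigenspace whose entries are divided by values of the Gamma function. The relative degree can be any real number above three on a triple integrator, and it can be $5/2$ on a planar double integrator. Factorial weights also repair the entrywise barrier condition, which is unsound without them. If each off-diagonal relative degree is at least the mean of its two diagonal ones, and the decoupling matrix can be made uniformly positive definite, then adding finitely many integrators yields a continuous, everywhere feasible semidefinite safety filter.
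\end{abstract}

\section{Introduction}
Control barrier functions (CBFs) turn a state constraint into an inequality on the input~\cite{ames}. For a scalar constraint, the relative degree governs this step: it tells us how often to differentiate, and it guarantees that the resulting inequality can be met~\cite{nguyen,xiao}. Matrix control barrier functions (MCBFs) treat semidefinite constraints $H(x)\succeq0$ directly~\cite{ong}. Gessow, Ong, Ames and Lopez~\cite{gessow} extended them to high order and introduced a matrix relative degree that involves only a minimum eigenspace. A high-order recursion for sampled-data systems appears in~\cite{usevitch}, and matrix-valued decay is developed in~\cite{mod}.

The recursion of~\cite{gessow} stops as soon as the input appears in any entry. It therefore has no authority over an eigendirection that the input reaches later. This \emph{mixed relative degree} case is left open in~\cite{gessow}. If $H$ is diagonal, one can run a separate recursion for each entry and study joint feasibility, as in~\cite{mousavi}. For a coupled matrix, we show that this entrywise approach can certify unsafe motion. It is also unclear what the relative degree of such a constraint should be.

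In this work, we address both issues. We first construct a sound barrier condition for smooth nonlinear systems by dividing each entry by a factorial (Theorem~\ref{thm:barrier}). Its safe set contains any prescribed compact set of strictly safe states once a gain is large enough. Suppose the off-diagonal degrees are at least the means of the diagonal ones, and the whole decoupling matrix can be made uniformly positive definite. Then finitely many added integrators make the condition feasible everywhere (Theorem~\ref{thm:feasible}).

Our main result, Theorem~\ref{thm:main}, assumes nothing about the degrees of the entries and involves only the minimum eigenspace. It concerns analytic systems and well-posed analytic constraints, along an analytic motion and in the limit of small disturbances. At all but countably many times, it gives the exact exponent with which the required input grows as the safety margin shrinks. Outside a discrete set of times, this growth is polynomial if and only if some weighted decoupling matrix is positive definite. The lower bound applies to every controller that leaves the undisturbed motion alone, whether or not it uses a barrier. The exponent need not be an integer, and it is not bounded by the state dimension.

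Several classical ideas enter the proofs. Measuring control authority by the growth of the input follows Seidman~\cite{seidman}. Row and column weights come from Douglis and Nirenberg~\cite{dn}. Our elimination step is a weighted version of the structure algorithm~\cite{silverman}, and adding integrators is standard in decoupling~\cite{descusse}. Safe sets defined by a predicted trajectory are used in~\cite{breeden}. Our use of positivity is modeled on Landau's theorem on transforms of nonnegative functions~\cite{widder}.

\section{Preliminaries}
\subsection{Notation}
We write $\mathbb S^p$ for the symmetric $p\times p$ matrices, $\langle\cdot,\cdot\rangle$ for the trace inner product, $\|\cdot\|_F$ for its norm, and $\circ$ for the entrywise product. Lie derivatives $L_f$ act entrywise, and $\Gamma$ is the Gamma function. Given numbers $r_1,r_2,\dots$, we set
\[
r_{ij}=\tfrac12(r_i+r_j),\qquad \Delta(\tau)=\diag(\tau^{r_i/2}).
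\]
Thus $\Delta(\tau)Y\Delta(\tau)$ has entries $\tau^{r_{ij}}Y_{ij}$. The letters $c,C$ denote positive constants that may change between lines.

\subsection{High-Order Matrix CBFs}
Consider the system and constraint
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad \Sc=\{x\mid H(x)\succeq0\},
\end{equation}
where $x\in\R^n$, $u\in\R^m$, $H(x)\in\mathbb S^p$, and all data are smooth. Forward invariance always refers to the interval on which a solution exists.

Let the columns of $V$ be an orthonormal basis of the minimum eigenspace of $H(x)$. Following~\cite{gessow}, we call $H$ \emph{well-posed at $x$} if some $z\in\R^n$ satisfies
\begin{equation}\label{eq:wp}
V^\top\Big(\sum_{j}z_j\frac{\partial H}{\partial x_j}(x)\Big)V\succ0 .
\end{equation}
The construction in~\cite{gessow} assumes $L_gL_f^lH\equiv0$ for $l\le r-2$, and sets $\Psi_1=H$ and $\Psi_{l+1}=L_f\Psi_l+\alpha_l(\Psi_l)$. Matrix relative degree $r$ then means that $L_gL_f^{r-1}H\,u$ can be made positive definite on the minimum eigenspace of $\Psi_r$. One integer $r$ serves all entries.

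\section{Mixed Relative Degree Matrix CBFs}
\subsection{The Barrier Condition}
We allow each row and column its own order.

\begin{definition}
Positive integers $r_1,\dots,r_p$ are \emph{weights} for $H$ if $L_gL_f^lH_{ij}\equiv0$ for $0\le l\le d_{ij}-2$, where $d_{ij}=\lceil r_{ij}\rceil$. We write $G_{ij}=L_gL_f^{d_{ij}-1}H_{ij}$.
\end{definition}

Fix gains $\gamma_0,\gamma>0$ and define
\begin{align*}
\pi_{ij}(s)&=(s+\gamma_0)(s+\gamma_0+\gamma)^{d_{ij}-1},\\
E_{ij}(x,u)&=\pi_{ij}(L_f)H_{ij}(x)+G_{ij}(x)u .
\end{align*}
Along solutions, $\pi_{ij}(d/dt)H_{ij}=E_{ij}$. Hence $E$ collects the terminal expressions of the scalar high-order recursions.

The natural condition $E\succeq0$ is unsound. Let $H_{11},H_{12},H_{22}$ be the outputs of independent integrator chains of lengths $1,2,3$. Start at the origin and choose the inputs so that every entry of $E$ equals one. Then $E\succeq0$, but $\det H=t\cdot t^3/6-(t^2/2)^2+O(t^5)$ is negative for small $t>0$.

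To correct this, we split a matrix $E\in\mathbb S^p$ into two parts. The matrix $E^\sharp$ has entries $E_{ij}/(r_{ij}-1)!$ where $r_{ij}$ is an integer, and zeros elsewhere. The matrix $E^\flat$ has entries $E_{ij}$ where $r_{ij}$ is not an integer, and zeros elsewhere. Set
\begin{equation}\label{eq:mu}
\mu(E)=\lmin(E^\sharp)-\gamma^{-1/2}\|E^\flat\|_F .
\end{equation}
This function is concave and positively homogeneous, and a lower bound on it is a semidefinite constraint. If all weights have the same parity, $\mu(E)\ge0$ is the single inequality $E^\sharp\succeq0$.

\begin{lemma}\label{lem:kernel}
Let $K_{ij}$ be the impulse response of $1/\pi_{ij}$. If $\mu(E)\ge0$, then $K(t)\circ E\succeq0$ for all $t\ge0$. The converse holds if all weights have the same parity.
\end{lemma}
\begin{proof}
Fix $t$. Let $\nu$ be the probability measure with density $\gamma e^{-\gamma\tau}$ on $[0,t)$ and its remaining mass at $t$. For $l\ge1$, its moments satisfy
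\[
m_l=l\int_0^t\tau^{l-1}e^{-\gamma\tau}d\tau\le (l/\gamma)\,m_{l-1}.
\]
The equality gives $e^{\gamma_0t}K_{ij}(t)=m_{d_{ij}-1}/(d_{ij}-1)!$.

For $y\in\R^p$, put $y_i(\tau)=\tau^{(r_i-1)/2}y_i$ and $\tilde y_i=m_{r_i-1}^{1/2}|y_i|$. The entries with integer $r_{ij}$ contribute to $e^{\gamma_0t}y^\top(K\circ E)y$ the amount
\[
\int y(\tau)^\top E^\sharp y(\tau)\,d\nu\ge\lmin(E^\sharp)|\tilde y|^2 .
\]
If $r_i<r_j$ have opposite parity, then $d_{ij}-1=(r_i+r_j-1)/2\ge r_i$. Cauchy--Schwarz gives
\[
m_{d_{ij}-1}^2\le m_{r_i}m_{r_j-1}\le (r_i/\gamma)\,m_{r_i-1}m_{r_j-1}.
\]
Since $\sqrt{r_i}\le(d_{ij}-1)!$, the remaining entries contribute at least $-\gamma^{-1/2}\|E^\flat\|_F|\tilde y|^2$. This proves the first claim. For equal parities, $t\,\Delta(t)^{-1}(K(t)\circ E)\Delta(t)^{-1}\to E^\sharp$ as $t\downarrow0$, which proves the second.
\end{proof}

Let $P_{ij}(x,\cdot)$ solve $\pi_{ij}(d/dt)P_{ij}=0$ with initial derivatives $L_f^lH_{ij}(x)$ for $l<d_{ij}$. Define the safe set and its margin by
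\begin{align*}
\Cc&=\{x\mid P(x,t)\succeq0\text{ for all }t\ge0\},\\
h(x)&=\max\Big\{0,\ \inf_{t\ge0}e^{\gamma_0t}\lmin(P(x,t))\Big\}.
\end{align*}

\begin{definition}
Given weights, gains and $\omega\ge0$, the function $H$ is a \emph{mixed-degree MCBF} if for each $x\in\Cc$ some $u$ satisfies
\begin{equation}\label{eq:barrier}
\mu(E(x,u))\ge-\omega h(x)
\end{equation}
with strict inequality.
\end{definition}

\begin{theorem}\label{thm:barrier}
Let $H$ have weights $r_1,\dots,r_p$ for the smooth system~\eqref{eq:sys}.
\begin{enumerate}
\item The set $\Cc$ is closed and contained in $\Sc$. Each compact subset of $\{H\succ0\}$ lies in $\{h>0\}\subset\Cc$ for all large $\gamma$.
\item Every continuous feedback that satisfies~\eqref{eq:barrier} on a neighborhood of $\Cc$ renders $\Cc$ forward invariant.
\item If $H$ is a mixed-degree MCBF and $k_{\rm nom}$ is continuous, then
\begin{equation}\label{eq:sdp}
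k(x)=\argmin_u\big\{|u-k_{\rm nom}(x)|^2\ \big|\ \eqref{eq:barrier}\text{ holds}\big\}
\end{equation}
is such a feedback.
\end{enumerate}
\end{theorem}
\begin{proof}
Closedness is clear, and $P(x,0)=H(x)$ gives $\Cc\subset\Sc$. The time derivative of $e^{\gamma_0t}P_{ij}(x,t)$ is
\[
e^{-\gamma t}\sum_{l=0}^{d_{ij}-2}\frac{t^l}{l!}(L_f+\gamma_0+\gamma)^l(L_f+\gamma_0)H_{ij}(x).
\]
Integrating shows that $e^{\gamma_0t}P(x,t)$ is continuous in $x$ uniformly in $t$, so $h$ is continuous. It also shows that $e^{\gamma_0t}P(x,t)=H(x)+O(1/\gamma)$, uniformly in $t$ and on compact sets of states. This proves 1).

Suppose a solution leaves $\Cc$. Then there are $t_0<t_1$ such that $x(t_0)\in\Cc$, while on $(t_0,t_1]$ the state is outside $\Cc$ and~\eqref{eq:barrier} holds. There $h=0$, so $\mu(E)\ge0$. For $\tau\ge0$, variation of constants gives
\begin{multline*}
P(x(t_1),\tau)=P(x(t_0),t_1-t_0+\tau)\\
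+\int_{t_0}^{t_1}K(t_1+\tau-t)\circ E(x(t),u(t))\,dt .
\end{multline*}
By Lemma~\ref{lem:kernel} the right side is positive semidefinite. Hence $x(t_1)\in\Cc$, a contradiction.

For 3), strict feasibility extends to a neighborhood of $\Cc$ by continuity. The constraint is convex in $u$ and jointly continuous, so the feasible set is lower semicontinuous there and has closed graph. The projection of $k_{\rm nom}(x)$ onto it is therefore continuous.
\end{proof}

On a compact set where $h>0$, the filter~\eqref{eq:sdp} returns the nominal input once $\omega$ is large.

\subsection{Feasibility by Dynamic Extension}
Define the \emph{decoupling matrix} $Y(x,u)$ to have entries $G_{ij}(x)u$ where $r_{ij}$ is an integer, and zeros elsewhere. The factorials in~\eqref{eq:mu} can destroy its definiteness. Raising the relative degree restores it.

\begin{theorem}\label{thm:feasible}
Let $H$ have weights $r_1,\dots,r_p$. Suppose there is $L$ such that, at every $x$, some $u$ satisfies $Y(x,u)\succeq I$ and $|G_{ij}(x)u|\le L$ for all $i,j$. Then there are $N$ and $\bar\gamma$, depending only on $L$ and the weights, with the following property. For the extension of~\eqref{eq:sys} by $u^{(N)}=v$, with weights $r_i+N$ and any $\gamma\ge\bar\gamma$, condition~\eqref{eq:barrier} is strictly feasible at every state.
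\end{theorem}
\begin{proof}
The new input is absent from the first $d_{ij}+N-1$ derivatives of $H_{ij}$, and its coefficient in the next one is $G_{ij}(x)$. Take $u$ from the hypothesis and write $Gu=[G_{ij}u]$. After congruence by $\diag(\Gamma(r_i+N)^{1/2})$, the matrix $(Gu)^\sharp$ has entries
\begin{equation}\label{eq:ratio}
Y_{ij}\,\frac{\sqrt{\Gamma(r_i+N)\Gamma(r_j+N)}}{\Gamma(r_{ij}+N)} .
\end{equation}
The ratios tend to one as $N\to\infty$. Fix $N$ so that this matrix is at least $I/2$ whenever $Y\succeq I$ has entries bounded by $L$. Since $\|(Gu)^\flat\|_F\le pL$, we get $\mu(Gu)>0$ for all $\gamma$ above a uniform threshold. Finally, $\mu$ is superadditive, so a large multiple of $u$ is strictly feasible.
\end{proof}

Theorem~\ref{thm:feasible} needs integer weights in a fixed basis and definiteness of the whole matrix. We next drop both restrictions and identify the condition that is necessary.

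\section{Mixed Matrix Relative Degree}
In this section and the next, $f,g,H$ are real analytic, and $(\bar x,\bar u)$ is an analytic solution of~\eqref{eq:sys} on an open time interval. We assume that $H$ is well-posed at each $\bar x(t)$. The eigenvalue $\bar\lambda(t)=\lmin(H(\bar x(t)))$ has locally constant multiplicity away from isolated times. We work on an interval where this multiplicity is a constant $k$, so that $V(t)$ can be chosen analytic~\cite[Ch.~II]{kato}.

The linearization along the motion is
\begin{equation}\label{eq:lin}
\dot z=A(t)z+B(t)u+w,
\end{equation}
where $A=\partial_x(f+g\bar u)(\bar x)$ and $B=g(\bar x)$. Let $\Lambda(t)z\in\mathbb S^k$ denote the left side of~\eqref{eq:wp} at $\bar x(t)$. Uniformly for $(t,z)$ in compact sets, as $\delta\downarrow0$,
\begin{equation}\label{eq:eig}
\lmin(H(\bar x+\delta z))=\bar\lambda+\delta\,\lmin(\Lambda z)+O(\delta^2).
\end{equation}

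\subsection{Relative Degree as a Price}
Consider a scalar constraint of relative degree $r$. A disturbance of size $\delta$ uses up a margin $\varepsilon\delta$ in a time of order $\varepsilon$. Undoing this in time requires an input of order $\delta\varepsilon^{1-r}$. This description of $r$ makes sense for any constraint.

\begin{definition}\label{def:price}
Let $J=[t_-,t_+]$. The \emph{price} $M_J(\varepsilon)$ is the infimum of the numbers $M$ with the following property. For all sufficiently small $\delta$ and every measurable $w$ with $|w|\le\delta$, there is a correction $\tilde u$ with $|\tilde u|\le M\delta$ such that:
\begin{enumerate}
\item $\tilde u$ vanishes on every interval $[t_-,\sigma]$ on which $w$ vanishes;
\item the solution of $\dot x=f(x)+g(x)(\bar u+\tilde u)+w$ from $\bar x(t_-)$ satisfies $\lmin(H(x))\ge\bar\lambda-\varepsilon\delta$ on $J$.
\end{enumerate}
The \emph{mixed matrix relative degree} $\rho^*(t)\in[1,\infty]$ is the infimum of the $\rho\ge1$ such that $M_J(\varepsilon)=O(\varepsilon^{1-\rho})$ as $\varepsilon\downarrow0$, for some $J$ with $t$ in its interior.
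\end{definition}

The correction may use future values of $w$. Lower bounds on the price therefore apply to every safety filter that leaves the undisturbed motion unchanged.

\begin{remark}\label{rem:intrinsic}
Suppose $\bar\lambda=0$. The function $\lmin(H)$ is Lipschitz and, by~\eqref{eq:wp}, increases at a positive rate in some direction near the motion. For nearby $x\notin\Sc$, the violation $-\lmin(H(x))$ is thus comparable to the distance from $x$ to $\Sc$. Hence $\rho^*$ is the same for all well-posed descriptions of $\Sc$.
\end{remark}

\subsection{Weighted Decoupling Matrices}
A \emph{test input} is a finite sum $v(t,s)=\sum_l s^{-\alpha_l}v_l(t)$ with rational $\alpha_l\ge0$ and analytic $v_l(t)\in\R^m$. The formal response of $\Lambda z$ to the input $e^{st}v$ is $e^{st}\Gc v$, where
\begin{equation}\label{eq:G}
\Gc v=\sum_{j\ge0}s^{-j-1}\Lambda\,(A-\partial_t)^jBv .
\end{equation}
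At an equilibrium and for constant $v_l$, this is the expansion of $\Lambda(sI-A)^{-1}Bv$ at infinity. A \emph{frame} is an analytic invertible $k\times k$ matrix $T(t)$, that is, a change of basis in the minimum eigenspace.

\begin{definition}\label{def:dec}
A matrix function $Y(t)$ is a \emph{weighted decoupling matrix}, with positive rational weights $r_1,\dots,r_k$, if some frame and test input satisfy
\begin{equation}\label{eq:dec}
\big(T^\top(\Gc v)T\big)_{ij}=s^{-r_{ij}}Y_{ij}(t)+\text{lower powers of }s
\end{equation}
on an open time interval. We set
\begin{equation}\label{eq:formula}
\rho_\Gamma(t)=\inf\Big\{\max_ir_i\ \Big|\ \Big[\frac{Y_{ij}(t)}{\Gamma(r_{ij}+1)}\Big]\succ0\Big\},
\end{equation}
where $Y$ ranges over the weighted decoupling matrices defined near $t$, and $\inf\emptyset=\infty$.
\end{definition}

We can now state the main result.

\begin{theorem}\label{thm:main}
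Let the system, the constraint and the motion be analytic. Assume that, along the motion, $H$ is well-posed and its minimum eigenvalue has constant multiplicity.
\begin{enumerate}
\item If $\rho_\Gamma<\rho$ on a compact interval $J$, then $M_J(\varepsilon)=O(\varepsilon^{1-\rho})$. This bound is attained by a causal filter that is idle until half of the margin is used. In particular, $\rho^*\le\rho_\Gamma$.
\item At every time $t_*$,
\begin{equation}\label{eq:converse}
\limsup_{t\to t_*,\ t\ne t_*}\rho_\Gamma(t)\le\rho^*(t_*).
\end{equation}
\item $\rho_\Gamma(t)$ is finite if and only if some weighted decoupling matrix is positive definite at $t$.
\end{enumerate}
Consequently, $\rho^*=\rho_\Gamma$ at all but countably many times, and at all times if the motion is an equilibrium. Outside a discrete set of times, $\rho^*(t)$ is finite if and only if the condition in \textup{3)} holds.
\end{theorem}

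\subsection{Pushing the Minimum Eigenspace}
The \emph{response} to an input $u$ is $\Lambda z$, where $z$ solves~\eqref{eq:lin} with $w=0$ and $z(t_-)=0$. We say that $J$ admits \emph{pushes of order $\rho$} if there is $c>0$ such that, for each $\sigma\in J$, some input $u_\sigma$ with $|u_\sigma|\le1$ vanishes before $\sigma$ and has response
\begin{equation}\label{eq:push}
\Lambda(t)z_\sigma(t)\succeq c\,(t-\sigma)^\rho I,\qquad \sigma\le t\le t_+ .
\end{equation}

\begin{lemma}\label{lem:push}
If $J$ admits pushes of order $\rho\ge1$, then $M_J(\varepsilon)=O(\varepsilon^{1-\rho})$. Conversely, if $\rho>\rho^*(t_*)$, then some neighborhood of $t_*$ admits pushes of order $\rho$.
\end{lemma}
\begin{proof}
Let $\sigma$ be the first time at which $\lmin(H(x))=\bar\lambda-\varepsilon\delta/2$, and apply $\tilde u=M\delta u_\sigma$ from then on. Let $z_w$ solve~\eqref{eq:lin} with disturbance $w/\delta$ and zero input. The function $\Lambda z_w$ is Lipschitz, uniformly in $w$. With $\tau=t-\sigma\ge0$, \eqref{eq:eig} gives
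\[
\lmin(H(x))-\bar\lambda\ge\delta\big(-\tfrac\varepsilon2-C\tau+cM\tau^\rho\big)-O(\delta^2).
\]
If $M$ is a large constant times $\varepsilon^{1-\rho}$, then $cM\tau^\rho-C\tau\ge-\varepsilon/4$ for all $\tau\ge0$. Taking $\delta$ small proves the first claim.

For the converse, choose $\rho'<\rho$ and a short interval $J$ around $t_*$ with $M_J(\varepsilon)=O(\varepsilon^{1-\rho'})$. This is possible because shrinking $J$ does not increase the price. By well-posedness, there is a constant unit disturbance which, when switched on at any $\sigma\in J$, gives $\Lambda z_w\preceq-c(t-\sigma)I$. Take a weak-$*$ limit of the corresponding corrections $\tilde u/\delta$ as $\delta\downarrow0$, use~\eqref{eq:eig}, and rescale. For each $\varepsilon\le1$ we obtain an input $u_{\varepsilon,\sigma}$ that vanishes before $\sigma$ and is bounded by $C\varepsilon^{1-\rho'}$. Its response is at least $(t-\sigma-\varepsilon)I$ for $t\ge\sigma$.

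Let $L=1+2^{\rho+1}$ and
\[
u_\sigma=\sum_{j\ge0}2^{-j(\rho-1)}\,u_{2^{-j},\ \sigma+L2^{-j}},
\]
omitting terms that start after $t_+$. The sum is bounded uniformly in $\sigma$, since $\rho>\rho'$. Suppose $L2^{-j}\le t-\sigma<L2^{1-j}$. Terms with index below $j$ have not started. Term $j$ contributes at least $-2^{-j\rho}I$. Term $j+1$ contributes at least $(L-1)2^{-(j+1)\rho}I=2\cdot2^{-j\rho}I$, and later terms are positive semidefinite. The response is therefore at least $((t-\sigma)/2L)^\rho I$. Normalizing $u_\sigma$ gives~\eqref{eq:push}.
\end{proof}

\begin{remark}\label{rem:uniform}
Suppose $L_gL_f^lH\equiv0$ for $l\le r-2$, and $V^\top(L_gL_f^{r-1}H\,u)V\succ0$ for some $u$. Every bounded input starting at $\sigma$ then has response $O((t-\sigma)^r)$, and a constant input is a push of order $r$. Hence $\rho^*=r$, as expected in the scalar and uniform cases.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 1) and 3)]
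Write $\tau=t-\sigma$ and $\tau^{[\alpha]}=\tau^\alpha/\Gamma(\alpha+1)$. For an analytic $v_l$, put $\zeta_j=(A-\partial_t)^jBv_l$. A telescoping sum gives
\[
(\partial_t-A)\sum_{j<N}\zeta_j\tau^{[\alpha+j+1]}=Bv_l\,\tau^{[\alpha]}-\zeta_N\tau^{[\alpha+N]} .
\]
So the response to $u_\sigma=\sum_lv_l(t)\tau^{[\alpha_l]}$ has an asymptotic expansion, uniform in $\sigma$, obtained from~\eqref{eq:G} by replacing each $s^{-\alpha}$ with $\tau^{[\alpha]}$. By~\eqref{eq:dec}, in the frame $T$ this response equals
\[
\Delta(\tau)\Big(\Big[\frac{Y_{ij}(t)}{\Gamma(r_{ij}+1)}\Big]+o(1)\Big)\Delta(\tau).
\]
Thus $\rho_\Gamma(t)<\rho$ yields pushes of order $\rho$ near $t$. Here $\rho>1$, because~\eqref{eq:G} contains no power above $s^{-1}$.

By compactness, there is $\ell>0$ such that~\eqref{eq:push} can be achieved from every $\sigma\in J$ for $t-\sigma\le2\ell$. Add the pushes starting at $\sigma+j\ell$, $j\ge0$, with amplitudes $a^j$. For $j\ge1$ and $j\ell\le t-\sigma\le(j+1)\ell$, push $j$ has a positive semidefinite response. Push $j-1$ contributes at least $a^{j-1}c\ell^\rho I$, which dominates all earlier pushes if $a$ is large. Hence $J$ admits pushes of order $\rho$, and the filter in Lemma~\ref{lem:push} proves 1).

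If $Y(t)\succ0$, multiply the test input by $s^{-N}$. This keeps $Y$ and adds $N$ to each weight. By the limit in~\eqref{eq:ratio}, the matrix in~\eqref{eq:formula} is positive definite for large $N$. Conversely, if that matrix is $Q\succ0$, then $Y=\int_0^\infty e^{-\tau}\Delta(\tau)Q\Delta(\tau)\,d\tau\succ0$. This proves 3).
\end{proof}

\section{Necessity of the Weighted Condition}
It remains to extract a frame, weights and a test input from pushes that are only measurable. Fix $t_*$. We treat times $t>t_*$; the other side is identical.

Let $\K$ be the field of germs, as $t\downarrow t_*$, of convergent real Puiseux series in $|t-t_*|$. It is closed under differentiation. Each nonzero element is analytic and has constant sign on some interval $(t_*,t')$. The field $\K$ is real closed~\cite{ruiz}, so every first-order statement about the ordered field $\R$ also holds in $\K$~\cite[Ch.~5]{bcr}. Below, \emph{near $t_*$} means on some such interval.

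\subsection{Elimination}
Fix a frame $T$ over $\K$ and positive weights $r_i\in\frac1q\mathbb Z$. Absorb the frame into $\Lambda$, replacing $\Lambda z$ by $T^\top(\Lambda z)T$. The next lemma produces a linear family of decoupling matrices. It also shows that every high-frequency response is weakly close to that family.

\begin{lemma}\label{lem:elim}
There is a linear map $\xi\mapsto Y(\xi)$, from $\K^m$ to the symmetric $k\times k$ matrices over $\K$, with the following properties.
\begin{enumerate}
\item Each $Y(\xi)$ is a weighted decoupling matrix near $t_*$, with weights $r_i$.
\item Let $W$ over $\K$ satisfy $\langle W,Y(\xi)\rangle=0$ for all $\xi$. Then there is $t'>t_*$ for which the following holds. Let $\chi$ be smooth with compact support in $(t_*,t')$. Let $U(t,s)$ and $Z(t,s)$ be uniformly bounded and satisfy $(s+\partial_t-A)Z=BU$. With $X=\Lambda Z$ and $s\ge1$,
\begin{multline}\label{eq:weak}
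\Big|\sum_{i,j}s^{r_{ij}}\!\int\chi W_{ij}X_{ij}\,dt\Big|\\
\le Cs^{-\frac1{2q}}\Big(1+\sum_{i,j}s^{r_{ij}}\!\int_{\operatorname{supp}\chi}|X_{ij}|\,dt\Big).
\end{multline}
\end{enumerate}
\end{lemma}
\begin{proof}
Put $D=s+\partial_t$ and $D^\alpha=\sum_j\binom\alpha j s^{\alpha-j}\partial_t^j$. Consider formal sums $\sum_\alpha a_\alpha D^\alpha$, with $a_\alpha\in\K$ and exponents in $\frac1{2q}\mathbb Z$ bounded above. The largest exponent present is the \emph{degree}. The rule $D^\alpha a=\sum_j\binom\alpha j a^{(j)}D^{\alpha-j}$ makes these sums a ring. Every nonzero element is invertible by a geometric series. The entries of $\Gc=\Lambda(D-A)^{-1}B$ belong to this ring.

Let $\Mc$ be the matrix with $m$ columns formed by stacking the identity on top of the $k^2$ rows $D^{r_{ij}}\Gc_{ij}$. Process its columns in turn. In the current column, choose an entry of maximal degree as pivot and multiply the column on the right by its inverse. Then clear the pivot row in all other columns. No column vanishes, since the operations are invertible and $\Mc$ contains the identity. Processed columns keep degree at most zero. We obtain an invertible $\Ec$ and a row selection matrix $\Pi$ such that
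\[
\Nc=\Mc\Ec\text{ has degree at most }0,\qquad \Pi\Nc=I .
\]
It follows that $\Mc=\Nc\Pi\Mc$. All coefficients arise from finitely many germs by sums, products and derivatives, so they are analytic on a common interval $(t_*,t')$.

Let $\Nc_0$ be the coefficient of $D^0$ in $\Nc$, and let $Y(\xi)$ consist of the last $k^2$ entries of $\Nc_0\xi$. The top block of $\Nc$ is $\Ec$, so the series $v=\Ec\xi$ has no positive power of $s$. Moreover, $D^{r_{ij}}(\Gc v)_{ij}$ equals $Y(\xi)_{ij}$ plus negative powers of $s$. This is~\eqref{eq:dec}. It remains true after dropping the powers of $v$ below $s^{-\max r_i}$, which proves 1).

For 2), let $*$ denote the formal adjoint in $t$, and write $\epsilon_s=s^{-1/(2q)}$. Put $\psi^0=(0,\chi W)$ and $\psi=\psi^0-\Pi^\top\Nc^*\psi^0$. Then $\Mc^*\psi=0$. Since $\Nc_0^\top\psi^0=0$, we also have $\psi=\psi^0+O(\epsilon_s)$ as a formal series. Define
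\[
\varphi_{ij}=(s-\partial_t)^{r_{ij}}\psi_{ij},\qquad y=(s-\partial_t-A^\top)^{-1}\Lambda^*\varphi .
\]
The identity $\Mc^*\psi=0$ says that $-B^\top y$ is the top block of $\psi$. Truncate $\varphi$ and $y$ at a sufficiently negative power of $s$. This gives smooth functions, supported in $\operatorname{supp}\chi$, with
\begin{gather*}
\varphi_{ij}=s^{r_{ij}}\big(\chi W_{ij}+O(\epsilon_s)\big),\qquad B^\top y=O(\epsilon_s),\\
(s-\partial_t-A^\top)y=\Lambda^*\varphi+O(\epsilon_s).
\end{gather*}
Integration by parts yields $\int\langle\varphi,X\rangle dt=\int y^\top BU\,dt+O(\epsilon_s)=O(\epsilon_s)$. Substituting the expansion of $\varphi$ gives~\eqref{eq:weak}.
\end{proof}

\subsection{Positivity}
\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2)]
Assume $\rho^*(t_*)<\infty$. Fix $\rho>\rho^*(t_*)$ and an integer $q_0\ge1$. We show that $\rho_\Gamma\le\rho+2/q_0$ near $t_*$.

\emph{Step 1: averaging the pushes.}
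Lemma~\ref{lem:push} gives pushes of order $\rho$ on an interval $J$ around $t_*$. The admissible pairs $(\sigma,u_\sigma)$ form a closed set for the weak-$*$ topology on the unit ball of $L^\infty$. We may therefore choose $u_\sigma$ measurably in $\sigma$~\cite[Ch.~8]{af}. For $s>0$, define
\[
(U,Z)(t,s)=s\int_{t_-}^te^{-s(t-\sigma)}(u_\sigma,z_\sigma)(t)\,d\sigma .
\]
These functions are uniformly bounded and satisfy $(s+\partial_t-A)Z=BU$. Let $R_t(\tau)=\Lambda(t)z_{t-\tau}(t)$ for $0\le\tau\le t-t_-$, and let $R_t(\tau)=0$ for larger $\tau$. Then $R_t\succeq0$ and
\begin{equation}\label{eq:X}
X(t,s):=\Lambda Z=s\int_0^\infty e^{-s\tau}R_t(\tau)\,d\tau .
\end{equation}
By~\eqref{eq:push} and $R_t(\tau)=O(\tau)$, we have $cs^{-\rho}I\preceq X\preceq Cs^{-1}I$ near $t_*$ for $s\ge1$.

\emph{Step 2: the frame and the weights.}
For nonzero $e\in\K^k$, let $\ord(e)$ be the supremum of the $\theta$ with the following property: for some $t'>t_*$ and every compact interval $J'\subset(t_*,t')$,
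\[
\int_{J'}e^\top X(t,s)e\,dt=O(s^{-\theta})\quad\text{as }s\to\infty .
\]
Step 1 gives $1\le\ord(e)\le\rho$. Choose a basis of $\K^k$ inductively. Let $\theta_i$ be the supremum of $\ord$ outside the span of $e_1,\dots,e_{i-1}$. Pick $e_i$ outside that span with $\ord(e_i)>\theta_i-10^{-k-1}/q_0$.

By Dirichlet's simultaneous approximation theorem, there are a multiple $q\le10^kq_0$ of $q_0$ and numbers $r_i\in\frac1q\mathbb Z$ with $|r_i-\theta_i|\le1/(10q)$. Put
\[
\eta=\frac1{5q},\qquad\beta=\frac1q .
\]
From now on, express $X$ and $R_t$ in the frame $T=[e_1\cdots e_k]$. We have $\ord(e_i)>r_i-\eta$. Positivity of $R_t$ and Cauchy--Schwarz then give, for compact $J'$ near $t_*$,
\begin{equation}\label{eq:upper}
\int_{J'}s\int_0^\infty e^{-s\tau}|R_t(\tau)_{ij}|\,d\tau\,dt=O(s^{\eta-r_{ij}}).
\end{equation}
In the other direction, let $e\ne0$ be a combination of the basis vectors that share one weight $r$. If $i$ is the first index with $r_i=r$, then $e$ lies outside the span of $e_1,\dots,e_{i-1}$. Hence
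\begin{equation}\label{eq:lower}
\ord(e)\le\theta_i\le r+\eta/2 .
\end{equation}

\emph{Step 3: separation.}
Take $Y(\xi)$ from Lemma~\ref{lem:elim}. Suppose some $\xi\in\K^m$ satisfies
\begin{equation}\label{eq:goal}
\Big[\frac{Y(\xi)_{ij}}{\Gamma(r_{ij}+\beta+1)}\Big]\succ0 .
\end{equation}
Multiplying its test input by $s^{-\beta}$ adds $\beta$ to each weight. Then $\rho_\Gamma\le\max r_i+\beta\le\rho+2/q_0$ near $t_*$, as required.

Assume instead that~\eqref{eq:goal} has no solution. Over $\R$, a linear space of symmetric matrices with no positive definite element is orthogonal to some nonzero $Q\succeq0$. The same statement holds over $\K$. We obtain such a $Q$ for which the matrix
\[
W_{ij}=Q_{ij}/\Gamma(r_{ij}+\beta+1)
\]
is orthogonal to every $Y(\xi)$. Let $J'$ be any compact interval near $t_*$. Choose $\chi\ge0$ as in Lemma~\ref{lem:elim}, equal to one on $J'$. By~\eqref{eq:weak} and~\eqref{eq:upper},
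\[
F(s):=\sum_{i,j}s^{r_{ij}}\int\chi W_{ij}X_{ij}\,dt=O\big(s^{\eta-\frac1{2q}}\big)
\]
as $s\to\infty$. The function $F$ is bounded on $(0,1]$, and $2\eta<1/(2q)$. Therefore
\begin{equation}\label{eq:IL}
\mathcal I_L=\int_0^\infty\frac{s^{\eta}}{1+s/L}\,F(s)\,\frac{ds}s
\end{equation}
is bounded uniformly in $L\ge1$.

\emph{Step 4: return to the time domain.}
Let $\phi(a)=a^{\beta-\eta-1}/\Gamma(\beta-\eta)$ for $a>0$, and let $\phi_L\ge0$ be its convolution with $Le^{-La}$. The Laplace transform of $\phi_L$ is $s^{\eta-\beta}/(1+s/L)$. For $r,\tau>0$ it follows that
\begin{multline*}
\int_0^\infty\frac{s^{r+\eta}e^{-s\tau}}{1+s/L}\,ds\\
=\Gamma(r+\beta+1)\int_0^\infty\frac{\phi_L(a)\,da}{(\tau+a)^{r+\beta+1}} .
\end{multline*}
Insert~\eqref{eq:X} into~\eqref{eq:IL}. For fixed $L$, Fubini's theorem applies by~\eqref{eq:upper}, since $2\eta<1$. The Gamma factors cancel those in $W$, and we get
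\begin{multline*}
\mathcal I_L=\iiint\frac{\chi(t)\,\phi_L(a)}{(\tau+a)^{\beta+1}}\\
\times\big\langle Q,\ \Delta(\tau+a)^{-1}R_t(\tau)\Delta(\tau+a)^{-1}\big\rangle\,da\,d\tau\,dt .
\end{multline*}
The integrand is nonnegative, and $\phi_L\to\phi$ pointwise. By Fatou's lemma, the integral is finite with $\phi$ in place of $\phi_L$. Restricting it to $\tau+a=b\tau$ with $2\le b\le3$ gives
\begin{equation}\label{eq:finite}
\int_{J'}\!\int_0^\infty\big\langle\bar Q,\Delta(\tau)^{-1}R_t(\tau)\Delta(\tau)^{-1}\big\rangle\frac{d\tau\,dt}{\tau^{1+\eta}}<\infty ,
\end{equation}
where $\bar Q=\int_2^3\Delta(b)^{-1}Q\Delta(b)^{-1}db$.

\emph{Step 5: the contradiction.}
Group the indices into blocks of equal weight. The functions $b^{-r/2}$ with distinct $r$ have a positive definite Gram matrix on $[2,3]$. By the Schur product theorem, $\bar Q$ is therefore at least a positive constant times the block diagonal part of $Q$.

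Since $Q\ne0$, some diagonal entry $Q_{ii}$ is positive in $\K$. Let $r=r_i$, and let $e$ be the $i$th column of the block diagonal part of $Q$. Then $e\ne0$ is supported in the block of weight $r$, and $\bar Q\succeq c\,ee^\top/Q_{ii}$. Hence~\eqref{eq:finite} gives
\[
\int_{J'}\int_0^\infty\tau^{-r-\eta-1}\,e^\top R_t(\tau)e\,d\tau\,dt<\infty .
\]
Now $se^{-s\tau}\le Cs^{-r-\eta}\tau^{-r-\eta-1}$, so~\eqref{eq:X} yields $\int_{J'}e^\top Xe\,dt=O(s^{-r-\eta})$. The vector $e$ does not depend on $J'$. In the original basis, it therefore satisfies $\ord(Te)\ge r+\eta$, which contradicts~\eqref{eq:lower}. Thus~\eqref{eq:goal} is solvable. Letting $q_0\to\infty$ and $\rho\downarrow\rho^*(t_*)$ proves~\eqref{eq:converse}.

\emph{Consequences.}
For each rational $\rho$, \eqref{eq:converse} shows that every point of the set $\{\rho^*<\rho<\rho_\Gamma\}$ is isolated in that set. Hence $\{\rho^*\ne\rho_\Gamma\}$ is countable. The same argument shows that $\{\rho^*<\infty=\rho_\Gamma\}$ is discrete. At an equilibrium both functions are constant in time, so they agree.
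\end{proof}

\section{Application to Integrator Chains}
We evaluate $\rho^*$ for two linear matrix inequalities. In both, the motion is the equilibrium at the origin, where $H=0$ and $H$ is well-posed.

\subsection{Triple Integrator}
Let $\dddot y=u$, let $0<\kappa<1$, and take
\[
H=\begin{bmatrix}y&\kappa\dot y\\ \kappa\dot y&\ddot y\end{bmatrix}.
\]
The entries have relative degrees $3,2,1$ for every $\kappa$. Nevertheless,
\begin{equation}\label{eq:ex1}
\rho^*=\max\Big\{3,\ \frac1{1-\kappa^2}\Big\}.
\end{equation}
For the upper bound, take a rational $\rho\ge3$ and $v=s^{3-\rho}$. The weights are $(\rho,\rho-2)$, and $Y$ has diagonal entries $1$ and off-diagonal entries $\kappa$. The inequality in~\eqref{eq:formula} becomes $\kappa^2<(\rho-1)/\rho$.

For the lower bound, consider any push and let $\tau=t-\sigma$. Boundedness of $u$ gives $y=O(\tau^3)$. The inequality $y\ddot y\ge\kappa^2\dot y^2$ makes $y^{1-\kappa^2}$ convex, so $y=O(\tau^{1/(1-\kappa^2)})$. Lemma~\ref{lem:push} now gives~\eqref{eq:ex1}.

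With $N$ added integrators, the factorial-weighted input matrix of Theorem~\ref{thm:feasible} is definite exactly when $N+2>1/(1-\kappa^2)$. The number of integrators needed for this definiteness is thus unbounded, even with three states and a $2\times2$ constraint.

\subsection{Planar Double Integrator}
Let $\ddot y_1=u_1$ and $\ddot y_2=u_2$, and take
\[
H=\diag\left(\begin{bmatrix}\dot y_1&\dot y_2/4\\ \dot y_2/4&y_1\end{bmatrix},\begin{bmatrix}\dot y_2&y_1/4\\ y_1/4&y_2\end{bmatrix}\right).
\]
The test input $v=(2,\ \Gamma(7/2)s^{-1/2})$ corresponds to $y_1=\tau^2$ and $y_2=\tau^{5/2}$. It has weights $(1,2,3/2,5/2)$, and the matrix in~\eqref{eq:formula} is
\[
\diag\left(\begin{bmatrix}2&5/8\\5/8&1\end{bmatrix},\begin{bmatrix}5/2&1/4\\1/4&1\end{bmatrix}\right)\succ0 .
\]
Conversely, every push satisfies $\dot y_2^2\le16\,y_1\dot y_1=O(\tau^3)$, so $y_2=O(\tau^{5/2})$. Hence $\rho^*=5/2$.

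Fractional powers are unavoidable here. Suppose an analytic input made $H\succ0$ for small $\tau>0$, with $y_i$ vanishing to integer order $p_i$. The two determinants would give $2p_1-1\le2p_2-2$ and $2p_2-1\le2p_1$, that is, $p_2=p_1+1/2$. By Remarks~\ref{rem:intrinsic} and~\ref{rem:uniform}, no analytic well-posed description of this safe set has a uniform matrix relative degree at the origin.

\section{Conclusion}
We gave a sound barrier condition for matrix constraints of mixed relative degree. It becomes feasible after dynamic extension when the decoupling matrix can be made uniformly positive definite. For analytic systems and well-posed constraints, we showed that a Gamma-weighted inequality on the minimum eigenspace determines the exact relative degree, at all but countably many times along each analytic motion.

The exact formula concerns small disturbances over a finite horizon, and we do not show that its search over frames and weights is finite. The barrier construction uses integer weights and does not by itself bound the closed-loop state. Future work includes an algorithm for~\eqref{eq:formula} and finite-dimensional barriers for fractional weights.

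\end{document}
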